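# The Exact Dimension-Free Communication Rate of Strongly Convex Multi-agent Optimization with the Regularizer at One Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes a sum of private smooth, strongly convex costs with condition number $\kappa>1$, plus a convex regularizer that only one agent knows. This is the setting of the distributed Newton method DN-ADMM. We determine the best dimension-free linear rate for every connected graph and every position of that agent. If $r_i$ is its hop distance to agent $i$, the optimal contraction factor per synchronous round is $e^{-\theta}$, where $\frac1n\sum_i\sinh^2(\theta r_i)=\frac1{\kappa-1}$. A delayed Peaceman–Rachford iteration with exact local proximal steps attains this rate, sending one vector per round over each edge of a spanning tree. In sufficiently high dimension the rate cannot be improved by span methods, which include DN-ADMM of every order. Nor can it be improved by arbitrary randomized protocols whose message length is subexponential in the dimension. On bounded-degree expanders with $\kappa\ge2$, each digit of accuracy therefore costs $\Theta(\sqrt\kappa\log n)$ rounds, whereas with a shared regularizer this cost does not grow with $n$.

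## I. INTRODUCTION

Agents connected by a communication graph are to compute

$$
x_\star=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{\sum_{i=1}^n f^i(x)+g(x)\Big\},\tag{1}
$$

where the smooth, strongly convex cost $f^i$ is private to agent $i$ and $g$ is convex but possibly nonsmooth. The difficulty of (1) depends on who knows $g$. If all agents know it, there are methods whose linear rate depends only on the condition number $\kappa$ and the spectral gap $\gamma$ of the mixing matrix [3], [4]. If agents hold different nonsmooth terms, dimension-free linear convergence can be impossible [5].

Li, Freris, Voulgaris and Stipanović [1] made an intermediate choice in DN-ADMM, and kept it in [2]: a single agent $l$ handles $g$. They prove linear convergence, but their guarantee needs at least of order $\kappa^2n^2$ iterations per digit (see Section VI). We ask how far any method with this access to $g$ can go.

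The closest lower bounds concern smooth problems. Arjevani and Shamir [7] divided Nesterov's chain [6] between two machines and allowed second-order local operations. Scaman et al. [8] showed that $\Theta(\sqrt{\kappa/\gamma})$ rounds per digit is optimal on the worst network with gap $\gamma$. They also gave a diameter bound in terms of the global condition number. Yarmoshik and Klimenko [9] found an additional logarithmic factor for time-varying networks with nonuniformly convex costs. None of these results determines the rate on a given graph when one agent holds $g$.

We show that this rate has a closed form. Let $r_i$ be the distance from agent $i$ to agent $l$, let $D=\max_i r_i$, and let $\theta>0$ solve

$$
\boxed{\ \frac1n\sum_{i=1}^n\sinh^2(\theta r_i)=\frac1{\kappa-1}.\ }\tag{2}
$$

Over normalized instances of arbitrary dimension, the smallest worst-case error $E_N$ that agent $l$ can guarantee after $N$ rounds satisfies

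$$
\tfrac14e^{-2\theta D}\,e^{-\theta N}\ \le\ E_N\ \le\ \frac{e^{-\theta N}}{\sinh\theta}.\tag{3}
$$

Theorem 1 gives the upper bound, using exact local proximal steps. Theorem 2 gives the lower bound for span methods, already with quadratic costs. Theorem 3 gives it for randomized protocols with $2^{o(d)}$-bit messages, in which agents know their own functions completely and compute without restriction.

Our method builds on the contraction estimate of Giselsson and Boyd [10], which also underlies FedSplit [11] on star networks. Passing reflected variables through delays is the scattering idea of [12], used for distributed optimization in [13]. The new step is to redistribute strong convexity so that each agent contracts by exactly the amount that pays for its delay. The hard instance extends the chains of [6]–[8] to links of many lengths, one for each distance. Theorem 3 hides these links among decoys, using a round-by-round information argument in the spirit of pointer chasing [14].

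*Notation*: Superscripts on functions and iterates denote agents, and subscripts on iterates denote time. Norms are Euclidean, $(t)_+=\max\{t,0\}$, and logarithms are natural unless a base is shown. Relative entropy and total variation distance are written $\mathrm{KL}$ and $\mathrm{TV}$.

## II. PRELIMINARIES

### A. Problem formulation

The graph is undirected and connected, with $n\ge2$ agents. Let $S$ be the set of agents that know $g$. Our main case is $S=\{l\}$, but the lower bounds hold for every nonempty proper subset $S$. In general, $r_i$ is the hop distance from $i$ to $S$, and $D=\max_ir_i$.

*Assumption 1*. Each $f^i$ is twice differentiable with $m_fI\preceq\nabla^2f^i\preceq M_fI$, where $0<m_f<M_f$. The function $g$ is proper, closed and convex.

Write $\kappa=M_f/m_f$ and $L=M_f-m_f$. Equation (2) has a unique positive root, and it can be written as

$$
L\sum_{i=1}^n\sinh^2(\theta r_i)=nm_f.\tag{4}
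$$

We measure the size of an instance by

$$
R=\|x_\star\|+\tfrac2L\max_i\|\nabla f^i(0)\|,
$$

and call the instance *normalized* if it satisfies Assumption 1 and $R\le1$.

### B. Proximal operators

For a proper, closed, convex function $h$, let $\mathbf{prox}_{\mu h}(v)$ be the minimizer of $h(x)+\frac1{2\mu}\|x-v\|^2$. This map is firmly nonexpansive: if $x,x'$ are the images of $v,v'$, then

$$
\|x-x'\|^2\le(x-x')^\top(v-v').\tag{5}
$$

We also use [10, Theorem 1]. If $h$ is $\sigma$-strongly convex and $\beta$-smooth, then $2\,\mathbf{prox}_{\mu h}-I$ is Lipschitz with constant

$$
\max\Big\{\frac{\mu\beta-1}{\mu\beta+1},\ \frac{1-\mu\sigma}{1+\mu\sigma}\Big\}.\tag{6}
$$

### C. Communication models

In each synchronous round, every agent may send a message to each neighbor. Time $t$ means after $t$ rounds. Local computation is free, and the graph, $S$, $m_f$ and $M_f$ are public. Since one real number can encode a whole function, some restriction is needed. We consider two.

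*Span methods* (cf. [7], [8]). Call a subspace $W$ *invariant for agent $i$* if $\nabla f^i(W)\subseteq W$ and, when $i\in S$, also $\mathbf{prox}_{\mu g}(W)\subseteq W$ for all $\mu>0$. Let $W_0^i$ be the smallest such subspace. Let $W_{t+1}^i$ be the smallest one containing $W_t^i$ and $W_t^j$ for all neighbors $j$. In a span method, the estimate of agent $i$ at time $t$ lies in $W^i_t$.

An invariant subspace $W$ is preserved by $\nabla^2f^i(x)$ for $x\in W$, and hence by its shifted inverses. For $w\in W$, it also contains the minimizer of any strongly convex function $f^i(x)+c\|x\|^2-w^\top x$, with or without $g$ added when $i\in S$. Indeed, proximal gradient iterations for this problem stay in $W$. The class thus includes exact ADMM and DN-ADMM($K$) from zero initialization, the latter using $K+1$ rounds per iteration.

*Bit protocols*. Agent $i$ has a complete description of $f^i$, and of $g$ if $i\in S$. Each message is a string of $B$ bits. Messages and estimates are arbitrary functions of the local data, the messages received and shared randomness.

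## III. DELAY-MATCHED SPLITTING AND DISTRIBUTED IMPLEMENTATION

In this section and the next, $S=\{l\}$.

### A. Delay-matched splitting

A round trip between agents $l$ and $i$ takes $2r_i$ rounds. To sustain the rate $e^{-\theta}$, agent $i$ should therefore contract errors by $e^{-2\theta r_i}$. We arrange this by moving strong convexity from near agents to far ones. Define

$$
h^i(x)=f^i(x)+\tfrac12\big(L\sinh^2(\theta r_i)-m_f\big)\|x\|^2,\qquad
\rho_i=L\sinh(\theta r_i)\cosh(\theta r_i).
$$

Let $\rho=\sum_{i\ne l}\rho_i$, and for $i\neq l$ let $\mathcal R^i=2\,\mathbf{prox}_{h^i/\rho_i}-I$.

*Lemma 1*. The function $h^l$ is convex, and $\sum_ih^i=\sum_if^i$. For $i\ne l$, the map $\mathcal R^i$ is Lipschitz with constant $e^{-2\theta r_i}$.

*Proof*: The added quadratics sum to zero by (4). With $y=\theta r_i$, Assumption 1 gives

$$
L\sinh^2(y)\,I\preceq\nabla^2h^i\preceq L\cosh^2(y)\,I.\tag{7}
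$$

In particular, $h^l$ is convex. For $i\ne l$ and $\mu=1/\rho_i$, we have $\mu\beta=\coth y$ and $\mu\sigma=\tanh y$ in (6). Both entries of the maximum then equal $e^{-2y}$. ∎

For each $i\ne l$, set $u^i_k=0$ for $0\le k<r_i$. For $k=0,1,\dots$, iterate

$$
x_k=\mathbf{prox}_{(g+h^l)/\rho}\Big(\frac1\rho\sum_{i\ne l}\rho_iu_k^i\Big),\qquad
u^i_{k+r_i}=\mathcal R^i(2x_k-u_k^i).\tag{8}
$$

### B. Distributed implementation

Fix a shortest-path tree rooted at $l$. The vectors $x_k$ travel down the tree, while partial sums $s^i_k$ of $\rho_ju^j_k$ over subtrees travel up.

> **Algorithm 1.** Agent $i$ acts at times $2k+r_i$, for $k=0,1,\dots$
>
> 1. Let $s$ be the sum of the vectors just received from the children, with $s=0$ if $k=0$.
> 2. If $i=l$, compute $x_k=\mathbf{prox}_{(g+h^l)/\rho}(s/\rho)$.
> 3. If $i\ne l$, read $x_k$ from the parent and compute $u^i_{k+r_i}=\mathcal R^i(2x_k-u^i_k)$. Send $s^i_{k+r_i}=s+\rho_iu^i_{k+r_i}$ to the parent.
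> 4. Send $x_k$ to the children.

A child $j$ of $i$ has $r_j=r_i+1$. For $k\ge1$, it forms $s^j_{k+r_i}$ at time $2k+r_i-1$, one round before agent $i$ needs it. For $k=0$, that sum is zero by the initialization. Algorithm 1 therefore implements (8).

The algorithm is a span method, and each tree edge carries at most one vector per round. Agent $i$ keeps a queue of $r_i$ vectors. For quadratic costs, evaluating $\mathcal R^i$ is one local linear solve.

## IV. CONVERGENCE ANALYSIS

*Theorem 1*. Let $S=\{l\}$ and let Assumption 1 hold. After $N$ rounds of Algorithm 1, agent $l$ holds $x_k$ with $k=\lfloor N/2\rfloor$, and

$$
\|x_k-x_\star\|\le\frac{R\,e^{-\theta N}}{\sinh\theta}.
$$

Agent $i$ holds the same vector at most $r_i$ rounds later.

*Proof*: All sums over $i$ exclude $l$. Put $u^i_\star=x_\star-\nabla h^i(x_\star)/\rho_i$. By Lemma 1, optimality of $x_\star$ means that $-\sum_i\nabla h^i(x_\star)\in\partial(g+h^l)(x_\star)$. Hence $(x_\star,u_\star)$ satisfies the first equation of (8). It also satisfies the second, because $\mathbf{prox}_{h^i/\rho_i}(2x_\star-u^i_\star)=x_\star$.

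Let $\tilde x_k=x_k-x_\star$, $\tilde u^i_k=u^i_k-u^i_\star$ and $\bar u_k=\rho^{-1}\sum_i\rho_i\tilde u^i_k$. By Lemma 1 and (5),

$$
\begin{aligned}
\sum_i\rho_ie^{4\theta r_i}\|\tilde u^i_{k+r_i}\|^2
&\le\sum_i\rho_i\|2\tilde x_k-\tilde u^i_k\|^2\\
&=\sum_i\rho_i\|\tilde u^i_k\|^2+4\rho\big(\|\tilde x_k\|^2-\tilde x_k^\top\bar u_k\big)
\le\sum_i\rho_i\|\tilde u^i_k\|^2.
\end{aligned}\tag{9}
$$

Consider the weighted energy stored in the queues,

$$
V_k=\sum_i\rho_i\sum_{j=0}^{r_i-1}e^{4\theta j}\|\tilde u^i_{k+j}\|^2.
$$

The difference $e^{4\theta}V_{k+1}-V_k$ equals the left side of (9) minus its right side, so it is nonpositive. By (5) and Jensen's inequality,

$$
\rho\|\tilde x_k\|^2\le\rho\|\bar u_k\|^2\le V_k\le e^{-4\theta k}V_0.\tag{10}
$$

It remains to bound $V_0$. Let $y=\theta r_i\ge\theta$. By (7), the map $I-\nabla h^i/\rho_i$ is Lipschitz with constant $\coth y-1=e^{-y}/\sinh y$. Its value at $0$ is $-\nabla f^i(0)/\rho_i$, and $1/\rho_i\le2e^{-y}/(L\sinh y)$. Therefore $\|u^i_\star\|\le Re^{-y}/\sinh y$, and

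$$
\|u^i_\star\|^2\sum_{j<r_i}e^{4\theta j}
\le\frac{R^2e^{-2y}}{\sinh^2y}\cdot\frac{e^{4y}-1}{e^{4\theta}-1}
=\frac{4R^2\coth y}{e^{4\theta}-1}
\le\frac{4R^2\coth\theta}{e^{4\theta}-1}
=\frac{R^2e^{-2\theta}}{\sinh^2\theta}.
$$

Inequality (10) now gives $\|\tilde x_k\|\le Re^{-\theta(2k+1)}/\sinh\theta$, and $2k+1\ge N$. ∎

*Remark 1*. Fix $N$ and let $R\le1$. The transmitted vectors are bounded independently of $d$. The output depends on them through finitely many maps whose Lipschitz constants are also independent of $d$. Rounding each coordinate to $O(\log d)$ bits therefore yields a bit protocol with $B=O(d\log d)$ and additional error $O(1/d)$.

## V. LOWER BOUNDS

Let $S$ be any nonempty proper subset of the agents. Fix $N\ge0$ and put

$$
k_0=\lfloor N/2\rfloor+D,\qquad T=k_0+\lceil1/\theta\rceil,\qquad \tau=e^{-\theta(N+2D)}.
$$

### A. Span methods

Index the coordinates of $\xi\in\mathbb R^{2T+2}$ by *slots* $a_k,b_k$, for $0\le k\le T$. Define the *links* of each level by

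$$
\mathcal E_0=\{(b_k,a_k):D\le k\le T\},\qquad
\mathcal E_r=\{(b_k,a_{k+r}):0\le k\le T-r\}\quad(1\le r\le D).
$$

Links of the same level are disjoint. Agents in $S$ have the cost $\frac{m_f}2\|\xi\|^2$, and the others have

$$
f^i(\xi)=\frac{m_f}2\|\xi\|^2+\frac L4\sum_{(s,s')\in\mathcal E_{r_i}}(\xi_s-\xi_{s'})^2.\tag{11}
$$

The regularizer is the indicator of the affine set

$$
\xi_{a_k}=\xi_{b_k}=ce^{-2\theta k}\quad(k<D),\qquad \xi_{a_k}=\xi_{b_k}\quad(k\ge D).\tag{12}
$$

Assumption 1 holds, and $\nabla f^i(0)=0$. The minimizer $\xi^\star$ is proportional to $c$, so we may choose $c>0$ such that $\|\xi^\star\|=0.9$.

*Lemma 2*. The entries of $\xi^\star$ are positive, and $\sum_{k=k_0}^T(\xi^\star_{b_k})^2\ge(0.44\,\tau)^2$.

*Proof*: See Appendix A.

To track which slots level $r$ can have reached by time $t$, define

$$
\mathcal C(r,t)=\{b_k:2k+r\le t+2D-2\}\cup\{a_k:2k-r\le t+2D-2\}.
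$$

Four properties follow directly from this definition:

- (C1) If $|r-r'|\le1$, then $\mathcal C(r',t)\subseteq\mathcal C(r,t+1)$.
- (C2) Each link of $\mathcal E_r$ has both endpoints or neither in $\mathcal C(r,t)$.
- (C3) $\mathcal C(0,0)$ contains $a_k$ and $b_k$ for all $k<D$.
- (C4) No set $\mathcal C(r,N)$ contains a slot $b_k$ with $k\ge k_0$.

*Theorem 2*. For every $N\ge0$, the instance (11)–(12) in dimension $2T+2$ is normalized. After $N$ rounds of any span method, the estimate of every agent is at distance at least $\frac14e^{-\theta(N+2D)}$ from the minimizer.

*Proof*: By (C2), the coordinate subspace on $\mathcal C(r_i,t)$ is preserved by $\nabla f^i$. The proximal map of $g$ fixes the values of the slots with $k<D$ and averages across the links of $\mathcal E_0$. By (C2) and (C3), it preserves this subspace when $r_i=0$.

Neighbors have levels that differ by at most one. Induction with (C1) thus shows that all vectors of $W^i_t$ are supported on $\mathcal C(r_i,t)$. The claim follows from (C4) and Lemma 2. ∎

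### B. Arbitrary protocols

A bit protocol could simply transmit the functions (11). We prevent this by hiding every link in a long list.

Let $B=B(d)$ satisfy $\log B=o(d)$, and set

$$
p=\Big\lfloor\frac d{2T+2}\Big\rfloor,\qquad B_1=n^2NB+d,\qquad P=B_1^2.
$$

Each slot $s$ now indexes a block $x_s\in\mathbb R^p$ of $x\in\mathbb R^d$. Leftover coordinates appear only in the terms $\frac{m_f}2\|x\|^2$. Make the following choices independently:

- For each slot $s$, draw $Z_s$ uniformly from $\{\pm p^{-1/2}\}^p$.
- For each link $e=(s,s')$, form a list of $P$ pairs. The pair $(Z_s,Z_{s'})$ occupies a uniform position $J_e$. The other pairs, called *decoys*, consist of independent uniform vectors from $\{\pm p^{-1/2}\}^p$.

For $\eta>0$, let $\mathcal K_r$ be the set of all $x$ such that

$$
|z^\top x_s-z'^\top x_{s'}|\le\eta
$$

for every $(s,s')\in\mathcal E_r$ and every pair $(z,z')$ in its list. This is a closed, symmetric convex set. Agents in $S$ have the cost $\frac{m_f}2\|x\|^2$, and the others have

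$$
f^i(x)=\frac{m_f}2\|x\|^2+\frac L2\operatorname{dist}(x,\mathcal K_{r_i})^2.\tag{13}
$$

The regularizer is the indicator of

$$
\mathcal K_0\cap\{x:\ x_s=ce^{-2\theta k}Z_s\text{ for }s\in\{a_k,b_k\},\ k<D\}.
$$

This set is nonempty, since all other blocks can be zero.

The costs (13) are even, $m_f$-strongly convex and $M_f$-smooth. To make them twice differentiable, convolve them with a smooth, even probability density supported in the ball of radius $\tau/(100\kappa)$. This preserves those three properties, so Assumption 1 holds and $\nabla f^i(0)=0$.

Let $\bar x$ have blocks $\bar x_s=\xi^\star_sZ_s$ and zero leftover coordinates. Below, $o(1)$ refers to $d\to\infty$ with the graph, $S$, $m_f$, $M_f$ and $N$ fixed.

*Lemma 3*. There is an $\eta>0$, independent of $d$, such that $\|x_\star-\bar x\|\le\tau/50$ with probability $1-o(1)$.

*Proof*: See Appendix B.

*Lemma 4*. Fix a deterministic protocol with $B$-bit messages, and let $\hat x$ be the estimate of a given agent at time $N$. With probability $1-o(1)$, uniformly over protocols, the following holds for all $k_0\le k\le T$: the signs of $\hat x_{b_k}$ and $Z_{b_k}$ differ in at least $4p/9$ coordinates. Zero is counted as positive.

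*Proof*: See Appendix C.

*Theorem 3*. Fix the graph, $S$, $m_f$, $M_f$ and $N$, and let $\log B(d)=o(d)$. For all sufficiently large $d$, the following holds. For every randomized protocol with $B(d)$-bit messages and every agent, there is a normalized instance in $\mathbb R^d$ on which that agent's estimate at time $N$ satisfies

$$
\|\hat x-x_\star\|\ge\tfrac14e^{-\theta(N+2D)}
$$

with probability at least $9/10$.

*Proof*: Draw the instance as above and condition on the protocol's randomness. With probability $1-o(1)$, the conclusions of Lemmas 3 and 4 both hold. In that case $R=\|x_\star\|\le0.92$. Each wrong sign in the block $b_k$ contributes at least $(\xi^\star_{b_k})^2/p$ to $\|\hat x-\bar x\|^2$. Lemma 2 then gives

$$
\|\hat x-x_\star\|\ge\tfrac23(0.44\,\tau)-\tfrac\tau{50}>\tfrac\tau4 .
$$

Now average over the protocol's randomness and exchange the two averages. This yields a single normalized instance with the stated probability. ∎

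Theorems 1–3 and Remark 1 establish (3) in both models, up to the rounding error in the bit model.

## VI. CONSEQUENCES AND EXAMPLES

The quantity $1/\theta$ is the number of rounds per reduction of the error by a factor $e$. Let $\bar r=(\frac1n\sum_ir_i^2)^{1/2}$.

*Corollary 1*. Let $S=\{l\}$. Then

$$
\bar r\sqrt{\kappa-1}\ \le\ \frac1\theta\ \le\ \frac D{\operatorname{artanh}(\kappa^{-1/2})}\ \le\ D\sqrt\kappa.\tag{14}
$$

If $\kappa\ge D^2+1$, then $1/\theta\le1.4\,\bar r\sqrt{\kappa-1}$. On a fixed graph, $\theta\bar r\sqrt\kappa\to1$ as $\kappa\to\infty$.

*Proof*: Insert $\theta r_i\le\sinh(\theta r_i)\le\sinh(\theta D)$ into (2), and use $\operatorname{arsinh}((\kappa-1)^{-1/2})=\operatorname{artanh}(\kappa^{-1/2})$. This proves (14). If $\kappa\ge D^2+1$, then $\theta D\le1/\bar r\le\sqrt2$, and $\sinh y\le1.4y$ on $[0,\sqrt2]$. The limit follows from (2) because $\theta\to0$. ∎

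*Placement of the regularizer.* For large $\kappa$, the best choice of $l$ minimizes the sum of squared distances to the other agents. The bound $D/\operatorname{artanh}(\kappa^{-1/2})$ in (14) is what [10] guarantees for Peaceman–Rachford splitting when each iteration waits for all agents. It can be far from optimal. Take a star centered at $l$ with one ray extended to length $D=\lfloor n^{1/3}\rfloor$. Then $\bar r^2\le2$, so $1/\theta\le2\sqrt\kappa$ whenever $\kappa\ge D^2+1$. This is a gain of order $n^{1/3}$.

*The price of not sharing $g$.* Suppose the degrees are at most $\Delta\ge2$. At most $|S|\Delta^{r+1}$ agents lie within distance $r$ of $S$. Hence at least half of the agents have $r_i\ge\log_\Delta\frac n{2|S|}-1$. The first inequality of (14) holds for every $S$, and gives

$$
\frac1\theta\ge\sqrt{\frac{\kappa-1}2}\,\Big(\log_\Delta\frac n{2|S|}-1\Big).\tag{15}
$$

On bounded-degree expanders, $D=O(\log n)$. With one holder of $g$ and $\kappa\ge2$, the optimal cost is therefore $\Theta(\sqrt\kappa\log n)$ rounds per digit. If all agents know $g$, then $O(\sqrt{\kappa/\gamma}\,\log\kappa)$ rounds per digit suffice [4], and on expanders this does not grow with $n$. By (15), a rate independent of $n$ on bounded-degree graphs requires a constant fraction of the agents to know $g$.

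*DN-ADMM.* Theorem 1 of [1] contracts a squared primal-dual distance by $1/(1+\delta)$ per iteration. In the notation of that paper:

- The second entry in the definition of $\delta$ is at most $\lambda_{\min}/(\mu\epsilon)$.
- The Rayleigh quotient of a consensus vector gives $\lambda_{\min}\le1/n$.
- The hypothesis on $\epsilon$, together with $(a+b)^2\ge4ab$, gives $\mu\epsilon\ge8\kappa^2(n-1)$.

The certified value thus satisfies $\delta\le1/(8\kappa^2n(n-1))$. It corresponds to at least $16\kappa^2n(n-1)$ iterations per factor $e$ in distance, against $1/\theta\le D\sqrt\kappa$ rounds for Algorithm 1.

In the other direction, for fixed $\mu$ and $\epsilon$ the initial primal-dual distance in [1] is bounded uniformly over normalized instances. Letting $N\to\infty$ in Theorem 2 shows that every $\delta$ valid for all these instances must satisfy

$$
\log(1+\delta)\le2(K+1)\theta .
$$

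## VII. CONCLUSIONS

When one agent holds the regularizer, the optimal dimension-free linear rate depends on the network only through the distances to that agent, and it is given by (2). A first-order splitting scheme with exact local proximal steps attains it, and further local computation cannot improve it. The lower bounds use a dimension that grows with the number of rounds, so they do not exclude faster convergence in a fixed dimension. For several holders of the regularizer, we have proved only the lower bound.

## APPENDIX

### A. Proof of Lemma 2

On the set (12), write $v_k=\xi_{a_k}=\xi_{b_k}$. The objective becomes

$$
\Psi(v)=nm_f\sum_{k=0}^Tv_k^2+\frac L4\sum_{i=1}^n\sum_{k=0}^{T-r_i}(v_k-v_{k+r_i})^2 .
$$

Its minimizer $v$ satisfies $(\mathcal Lv)_k=0$ for $D\le k\le T$, where

$$
(\mathcal Lv)_k=2nm_fv_k+\frac L2\sum_i\Big[(v_k-v_{k-r_i})+\mathbf 1_{\{k+r_i\le T\}}(v_k-v_{k+r_i})\Big].
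$$

Let $w_k=ce^{-2\theta k}$. Then $2w_k-w_{k-r}-w_{k+r}=-4\sinh^2(\theta r)w_k$. By (4), the expression $(\mathcal Lw)_k$ would vanish if no term were omitted by the indicator. The omitted terms are nonnegative, so $\mathcal Lw\le0$.

The difference $w-v$ vanishes for $k<D$. At a positive maximum, it would satisfy $(\mathcal L(w-v))_k>0$, a contradiction. Hence $v\ge w>0$.

Next, $(w_k-w_{k+r})^2\le4\sinh^2(\theta r)w_k^2$, so (4) gives

$$
nm_f\|v\|^2\le\Psi(v)\le\Psi(w)\le2nm_f\sum_{k=0}^Tw_k^2.
$$

Thus $0.81=2\|v\|^2\le4c^2/(1-e^{-4\theta})$. Since $T-k_0\ge1/\theta$ and $2k_0\le N+2D$,

$$
\sum_{k=k_0}^Tv_k^2\ge\frac{c^2e^{-4\theta k_0}(1-e^{-4})}{1-e^{-4\theta}}\ge\frac{0.81\cdot0.98}4\,\tau^2\ge(0.44\,\tau)^2.\qquad∎
$$

### B. Proof of Lemma 3

Let $\Phi$ be the total objective before convolution, and let $\Phi_0$ be the total objective of (11)–(12). Define $\Phi_\eta$ from $\Phi_0$ by two changes. Replace each $(\xi_s-\xi_{s'})^2$ in (11) by $(|\xi_s-\xi_{s'}|-\eta)_+^2$, and relax the constraints on $\mathcal E_0$ to $|\xi_s-\xi_{s'}|\le\eta$.

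We have $\frac{nm_f}2\|\xi\|^2\le\Phi_\eta(\xi)\le\Phi_0(\xi)$. The minimizers of $\Phi_\eta$ are therefore bounded, and their limit points as $\eta\downarrow0$ satisfy (12). It follows that $\min\Phi_\eta\to\min\Phi_0$. Choose $\eta$, independently of $d$, so that

$$
\min\Phi_0-\min\Phi_\eta\le\tfrac{nm_f}2(\tau/100)^2 .
$$

Given $x$, put $\xi_s=Z_s^\top x_s$, so that $\|\xi\|\le\|x\|$. Deleting the decoy constraints enlarges $\mathcal K_r$. The remaining constraints have orthogonal normals of length $\sqrt2$. Hence $\Phi(x)\ge\Phi_\eta(\xi)$, and $\min\Phi\ge\min\Phi_\eta$.

Let $G$ be the event that $|z^\top Z_s|\le\eta/2$ for every decoy vector $z$ attached to any slot $s$. By Hoeffding's inequality, $G$ fails with probability at most

$$
4(D+1)(T+1)P\,e^{-p\eta^2/8}=o(1),
$$

because $\log P=o(d)$.

Suppose $G$ holds. For a level $r$, obtain $\xi'$ from $\xi^\star$ by averaging across each link of $\mathcal E_r$. The vector with blocks $\xi'_sZ_s$ has zero difference across each planted pair. It also satisfies the decoy constraints, since $|\xi'_s|\le1$. It therefore lies in $\mathcal K_r$.

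For $r=0$, this shows that $\bar x$ is feasible. For $r\ge1$, it gives

$$
\operatorname{dist}(\bar x,\mathcal K_r)^2\le\tfrac12\sum_{(s,s')\in\mathcal E_r}(\xi^\star_s-\xi^\star_{s'})^2.
$$

Consequently $\Phi(\bar x)\le\min\Phi_0$. Since $\Phi$ is $nm_f$-strongly convex, its minimizer is within $\tau/100$ of $\bar x$.

Finally, convolution changes each gradient by at most $M_f\tau/(100\kappa)=m_f\tau/100$. By strong convexity, it moves the minimizer by at most $\tau/100$. ∎

### C. Proof of Lemma 4

*Step 1: reduction to a path.* Merge the agents at distance $r$ into one player, for $0\le r\le D$. The input of player $r$ consists of the lists of $\mathcal E_r$. Player $0$ also has the vectors $Z_s$ for the slots with $k<D$. Given $Z=(Z_s)_s$, the inputs are independent.

In each round, player $r$ emits one string containing its messages to other levels, and players $r\pm1$ see it. In an extra round $N+1$, the player containing the given agent emits the signs of $\hat x$. All strings together have at most $B_1$ bits. The *view* of a player at time $t$ consists of its own and its neighbors' strings up to round $t$.

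*Step 2: an ideal process.* For a possible view $h$ of player $r$ at time $t$, let $A(h)$ be the following event about its input alone: when fed the neighbors' strings in $h$, the player emits its own strings in $h$. A transcript occurs exactly when all the corresponding events $A(h)$ hold.

Given $Z$ and the transcript, the inputs therefore remain independent, and so do the next strings. Let $Q(\cdot\mid h,Z)$ be the law of the string that player $r$ emits on view $h$, conditional on $Z$ and $A(h)$. These kernels generate the real process.

Write $\mathcal C=\mathcal C(r,t)$. Split $Z$ into $Z_{\mathcal C}$ and the remaining part $Y$, whose law $U$ is uniform. Let $\bar Q(\cdot\mid h,Z_{\mathcal C})$ be the law of the same string, conditional only on $Z_{\mathcal C}$ and $A(h)$. Kernels are defined arbitrarily when the conditioning event is null. The *ideal process* draws $Z$ and generates all strings from the kernels $\bar Q$, using fresh independent randomness.

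By (C1) and induction, the ideal view of player $r$ at time $t$, and its next string, depend only on $Z_{\mathcal C(r,t)}$ and the fresh randomness. In the ideal process, $Y$ thus has law $U$ given $(h,Z_{\mathcal C})$.

By (C4), the ideal output signs are independent of the vectors $Z_{b_k}$ with $k\ge k_0$. Hoeffding's inequality shows that the conclusion of the lemma fails in the ideal process with probability at most $(T+1)e^{-p/162}$. It remains to compare the two processes.

*Step 3: a likely event reveals little about $Y$.* Condition on $Z_{\mathcal C}$ throughout this step. We claim that every event $A$ about the input of player $r$, of probability $\alpha>0$, satisfies

$$
\mathrm{KL}\big(\operatorname{law}(Y\mid A)\,\|\,U\big)\le\frac{\log(1/\alpha)}P.\tag{16}
$$

By (C2), each link of $\mathcal E_r$ lies entirely inside or entirely outside $\mathcal C$. Let $X$ collect the lists of the outside links, and let $J=(J_e)$ collect their planted positions. These links are disjoint, so the entries of $X$ are independent uniform pairs. Moreover, $J$ is uniform and independent of the player's whole input.

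The vector $Y$ consists of the selected entries $X_J=(X_{e,J_e})_e$, together with vectors in slots not covered by these links. The latter are uniform and independent of the input and of $J$, so they contribute nothing to (16).

Conditioning on $A$ multiplies probabilities by at most $1/\alpha$. The conditional law of $X$ thus has relative entropy at most $\log(1/\alpha)$ from uniform. For any fixed position vector $j$, its $P$ simultaneous cyclic shifts partition the entries of $X$ into $P$ groups. Relative entropy to a product measure is superadditive, so the relative entropies of these groups sum to at most $\log(1/\alpha)$. Averaging over $j$ and using convexity of relative entropy proves (16).

*Step 4: comparison of kernels.* Fix $(h,Z_{\mathcal C})$, let $\alpha(h)=\Pr(A(h)\mid Z_{\mathcal C})$, and suppose that $\alpha(h)\ge2^{-2B_1}$. Let $\nu$ be the joint law of $Y$ and the next string, conditional on $Z_{\mathcal C}$ and $A(h)$.

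Apply (16) to the intersection of $A(h)$ with each possible value of the string, and average. The entropy of the string is at most $B_1\log2$, so

$$
\mathrm{KL}(\nu\,\|\,U\otimes\bar Q)\le\frac{\log(1/\alpha(h))+B_1\log2}P\le\frac{3B_1}P.
$$

The conditional law of the string given $Y$ under $\nu$ is $Q$. The $Y$-marginal of $\nu$ is within $\mathrm{TV}(\nu,U\otimes\bar Q)$ of $U$. The triangle inequality and Pinsker's inequality therefore give

$$
\mathbb E_{Y\sim U}\,\mathrm{TV}\big(Q(\cdot\mid h,Z),\bar Q(\cdot\mid h,Z_{\mathcal C})\big)
\le2\,\mathrm{TV}(\nu,U\otimes\bar Q)\le\sqrt{6B_1/P}.\tag{17}
$$

*Step 5: comparison of processes.* Let $\varepsilon_t$ be the total variation distance between the real and ideal joint laws of $Z$ and the first $t$ rounds. Thus $\varepsilon_0=0$.

In the real process, a view $h$ has probability at most $\alpha(h)$ given $Z_{\mathcal C}$, and there are at most $2^{B_1}$ views. The event $\alpha(h)<2^{-2B_1}$ therefore has real probability at most $2^{-B_1}$. Its ideal probability is at most $2^{-B_1}+\varepsilon_t$.

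One further round adds to $\varepsilon_t$ at most the sum over players of $\mathrm{TV}(Q,\bar Q)$, averaged under the ideal law. Under that law, $Y$ is uniform given $(h,Z_{\mathcal C})$, so (17) applies. Hence

$$
\varepsilon_{t+1}\le\varepsilon_t+(D+1)\Big(\varepsilon_t+2^{-B_1}+\sqrt{6B_1/P}\Big).
$$

Since $P=B_1^2$ and $B_1\ge d$, while $N$ and $D$ are fixed, we obtain $\varepsilon_{N+1}=o(1)$ uniformly over protocols. Together with Step 2, this proves the lemma. ∎
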